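\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\bfseries From auxiliary layers to candidate lists: Three mismatch thresholds for layer-specific community detection}
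\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much membership mismatch can be tolerated when the extremely sparse communities of one network layer are recovered with the help of $m$ auxiliary layers. Suppose that each such community is well connected in a fraction $c$ of these layers, that each of its nodes is mismatched in at most a fraction $\zeta$, and that the label alignments are unknown. Under a multilayer degree-corrected stochastic blockmodel, the minimax behavior changes at $\zeta=c/4$, $c/3$ and $c/2$. Below $c/4$, exact recovery needs no edges among the sparse nodes. From $c/4$ to $c/3$, it needs a diverging degree, however slowly diverging. The required degree has order $\log m$ at $c/3$ and order $\min(m,\log n)$ between $c/3$ and $c/2$. From $c/2$ on, exact recovery is impossible. For every $\zeta<c/2$, weak consistency needs only that the \emph{total} number of edges among the sparse nodes diverge. A polynomial-time procedure attains these rates by converting the auxiliary layers into a list of candidate partitions. For a target of logarithmic degree with many auxiliary layers and $c/3<\zeta<c/2$, we find the sharp exact recovery threshold, which is a Kullback--Leibler divergence.
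\end{abstract}

\section{Introduction}

The layers of a multilayer network share their nodes but may group them differently. A community that has almost no edges in the layer of interest can be well connected in other layers. \citet{shen2026} exploit this by converting the auxiliary layers into nodal covariates. Their analysis involves two quantities. The complementarity $c$ is the fraction of auxiliary layers in which a target community has a well-connected counterpart. The node-specific mismatch $\zeta(i)$ is the fraction of auxiliary layers that place node $i$ outside the counterpart of its community. With a fixed number of layers and a core structure on the degrees, they prove exact recovery when both the average mismatch and the largest $\zeta(i)$ over the extremely sparse nodes lie below unspecified small constants.

We ask how large $\zeta(i)$ can be. If the counterparts were known, a vote across layers would succeed whenever $\zeta(i)<c/2$. However, the counterparts are defined by optimal alignment with the unknown target partition. Two different partitions may induce different alignments, and each may have small mismatch under its own. The auxiliary layers then determine only a list of candidates, and the few edges of the target must choose among them.

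Our main finding is that the length of this list has sharp transitions, and that it determines how many target edges are needed. Table~\ref{tab:phases} gives the resulting picture for $n$ nodes and $m\le n$ auxiliary layers. There $\zeta$ bounds $\zeta(i)$ on the extremely sparse nodes, and $d$ is the smallest expected degree within that set.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lccc}
\toprule
Mismatch & $d$ for exact recovery & Errors when $d\asymp1$ & Weak consistency\\
\midrule
$\zeta<c/4$ & $0$ & none & always\\
$c/4\le\zeta<c/3$ & $d\to\infty$ & order $1$ & iff $nd\to\infty$\\
$\zeta=c/3$ & order $\log m$ & order $\log m$ & iff $nd\to\infty$\\
$c/3<\zeta<c/2$ & order $\min(m,\log n)$ & order $\min(m,\log n)$ & iff $nd\to\infty$\\
$\zeta\ge c/2$ & impossible & order $n$ & only if $d\to\infty$\\
\bottomrule
\end{tabular}
\caption{Minimax behavior for extremely sparse communities, where $d=o(\log n)$. In the third and fourth rows, exact recovery also requires $d\to\infty$ when $m$ is bounded.}
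\label{tab:phases}
\end{table}

The sharp results that we know of concern random mismatch. \citet{chen2022} find the minimax exponent for layer-specific recovery when the layers are independent perturbations of a global partition, with a vanishing flip probability. Exact recovery thresholds with nodal side information assume that it is drawn independently given the labels \citep{saad2018,dreveton2023,asadi2026}. \citet{hu2024} allow arbitrary misspecified covariates and recover every node except the misspecified ones in sparse communities. In our setting the mismatch is arbitrary and of constant order, and it may affect every sparse node.

Lists of clusterings were studied by \citet{balcan2008}. \citet{daniely2012} bound the number of balanced clusterings in which each point is substantially closer on average to its own cluster. Our assumptions guarantee that property only for $\zeta<c/4$. The pattern at $c/3$, with bounded, polynomial and exponential lists, resembles the Plotkin transition for codes \citep{plotkin1960}. Our counting argument adapts the $\epsilon$-good sets of \citet{malliaris2014}, and the configuration that it excludes is a form of the star set of \citet{hanneke2015}. One of the resulting estimates is a packing bound of the type proved by \citet{haussler1995}.

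The paper makes three contributions.
\begin{itemize}
\item We bound the number of target partitions that are compatible with the auxiliary layers, and we list them in polynomial time (Theorem~\ref{thm:list}).
\item We prove upper and lower bounds that match up to constants at every accuracy level, from one node to a constant fraction of the nodes (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They need no core structure and no separate condition on the average mismatch, and they allow up to $n$ auxiliary layers.
\item For a target of logarithmic degree, we find the exact recovery threshold with its constant (Theorem~\ref{thm:kl}). It is more than four times smaller than the single-layer threshold.
\end{itemize}

\section{Candidate lists and community detection}

\subsection{Heterogeneous multilayer networks}

We observe independent graphs $A^{(0)},\dots,A^{(m)}$ on $[n]$, where $1\le m\le n$. Layer $s$ has memberships $\pi^{(s)}\in[K]^n$, with $K\ge2$ fixed. Its edges are independent, and $i\ne j$ are joined with probability
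\[
A^{(s)*}_{ij}=\theta_i^{(s)}\theta_j^{(s)}B^{(s)}_{\pi^{(s)}(i),\pi^{(s)}(j)} .
\]
The same formula defines $A^{(s)*}_{ii}$. Following \citet{shen2026}, the communities $\cI_k^{(s)}$ of each layer are either \emph{relatively sparse}, with degrees of order $\log n$, or \emph{extremely sparse}, with degrees $o(\log n)$. The two label sets are $\cK_D^{(s)}$ and $\cK_S^{(s)}$, and the corresponding node sets are $\cD^{(s)}$ and $\cS^{(s)}$. Layer $0$ is the target, and we omit its superscript. We number its communities so that $\cK_S=[K_S]$.

For two labelings, let $\ell(z,z')=\min_\kappa|\{i:\kappa(z(i))\ne z'(i)\}|$, where $\kappa$ runs over label permutations. Let $\kappa_s$ attain $\ell(\pi^{(s)},\pi)$. The \emph{counterpart} of target community $k$ in layer $s$ is $\kappa_s^{-1}(k)$. Node $i$ is \emph{matched} in layer $s$ if $\kappa_s(\pi^{(s)}(i))=\pi(i)$, and
\[
\zeta(i)=m^{-1}\,|\{s\in[m]: i\text{ is not matched in layer }s\}|.
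\]

\subsection{From auxiliary layers to a list}

An auxiliary layer reveals its relatively sparse communities, but it may reveal nothing about how its other nodes are divided. We therefore assign to node $i$ the \emph{word} $x_i\in\{0,\dots,K\}^m$, with $x_i(s)=\pi^{(s)}(i)$ if $i\in\cD^{(s)}$ and $x_i(s)=0$ otherwise. The words can be recovered up to renaming the symbols in each layer, and nothing below depends on the names.

A \emph{fractional word} $u$ assigns a probability vector $u(s,\cdot)$ on $\{0,\dots,K\}$ to each $s\in[m]$. A word is identified with the corresponding point masses. For a word $x$ and fractional words $u,v$, put
\[
\langle u,v\rangle=\frac1m\sum_{s,a}u(s,a)v(s,a),\qquad \dist(x,u)=1-\langle x,u\rangle .
\]
Then $\|u\|\le1$. For two words, $\dist(x,u)=\|x-u\|^2/2$ is the normalized Hamming distance.

\begin{definition}[Admissible labeling]\label{def:adm}
A labeling $z:V\to[K_S]$ of a node set $V$ is \emph{admissible} if there are fractional words $u_1,\dots,u_{K_S}$, called its witness, such that for all $i\in V$,
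\[
\dist(x_i,u_{z(i)})\le\zeta,\qquad \dist(x_i,u_k)\ge c-\zeta\quad\text{for }k\ne z(i).
\]
\end{definition}

Admissibility is a linear feasibility problem, and it is inherited by restrictions. Hence the list $\mathcal L$ of admissible labelings of $\cS$ can be built by adding one node at a time and discarding the infeasible extensions.

\subsection{Layer-specific community detection using the list}

Candidates are compared in pairs, as in the tournaments used for density estimation \citep{devroye2001}. Two labelings $z,z'$ divide $\cS$ into cells $z^{-1}(k)\cap z'^{-1}(k')$. Write $e(G,G')=\sum_{i\in G,j\in G'}A_{ij}$. The \emph{profile} of a cell $G$ is the vector $\widehat p_G=(e(G,G')/e(G,\cS))_{G'}$, indexed by the cells, with $0/0=0$. Normalization removes the degree parameters of the nodes in $G$.

Fix an accuracy $h\ge1$, and call a cell \emph{large} if it has at least $h/(2K^2)$ nodes. If $\ell(z,z')\ge h/2$, then some two large cells $G_1,G_2$ lie in one class of one labeling and in different classes of the other. Otherwise the large cells would form a partial matching of the labels, and a permutation extending it would leave fewer than $h/2$ disagreements. Choose such a pair by a fixed rule. The labeling that separates the two cells \emph{wins} if $\|\widehat p_{G_1}-\widehat p_{G_2}\|_1>\eta/2$, and the other labeling wins otherwise.

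Algorithm~\ref{alg} gives the procedure. It uses the constants of Section~\ref{sec:ass} through
\[
\eta=\rho b,\quad \Lambda=c_\theta^2\log n,\quad \mu=R\sqrt{2/(\rho n)},\quad \eta_0=\frac{b\sqrt\rho}{KR},\quad \varepsilon=\frac{\eta^2}{80K^2R}.
\]
It does not use $d$, the block matrices or the degree parameters.

\begin{algorithm}[htbp]
\caption{Layer-specific community detection using a candidate list}\label{alg}
\KwIn{$A^{(0)},\dots,A^{(m)}$, accuracy $h$, spacing $h_0$ (by default $\varepsilon h$)}
\textbf{Step 1: Words.}

\For{$s=0,\dots,m$}{
Let $\widehat\cD^{(s)}$ consist of the nodes of degree above $\eta\Lambda/4$\;
\For{distinct $i,j\in\widehat\cD^{(s)}$}{
Put $V=\widehat\cD^{(s)}\setminus\{i,j\}$. Let $\widehat U$ collect the eigenvectors of $A^{(s)}_{V,V}$ whose eigenvalues exceed $\eta\Lambda/4$ in magnitude\;
Shrink each row of $\widehat U$ to norm at most $\mu$, obtaining $\widetilde U$\;
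Link $i$ and $j$ if the unit vectors along $\widetilde U^\top A^{(s)}_{V,i}$ and $\widetilde U^\top A^{(s)}_{V,j}$ are within $\eta_0/2$\;}
Take the connected components as the relatively sparse communities\;}
\textbf{Step 2: List.} Form $\cS$, $K_S$, the words and $\mathcal L$. Choose a maximal $\mathcal N\subset\mathcal L$ with pairwise Hamming distances at least $h_0$\;
\textbf{Step 3: Comparison.} Compare all $z,z'\in\mathcal N$ with $\ell(z,z')\ge h/2$. Let $\widehat z$ be a member that never loses (arbitrary if there is none)\;
\KwRet{$\widehat\pi$, given by $\widehat z$ on $\cS$ and by Step 1 on $\cD$}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Assumptions and cross-layer complementarity}\label{sec:ass}

Fix $\rho\in(0,1/(2K)]$, $b\in(0,1/2]$, $R\ge1$ and a positive sequence $\epsilon_n\to0$. Fix also a constant $c_\theta$ that is large enough in terms of $K,\rho,b,R$. The strong consistency theorem of \citet{shen2026} likewise requires a large $c_\theta$.

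\begin{assumption}\label{a:layers}
The following hold in each layer $s$.
\begin{enumerate}[(i)]
\item Every community has at least $\rho n$ nodes.
\item $B^{(s)}$ is symmetric with entries in $[0,1]$. Its principal submatrices indexed by $\cK_D^{(s)}$ and by $\cK_S^{(s)}$ have all singular values at least $b$.
\item $\theta_i^{(s)}\sqrt{n/\log n}$ lies in $[c_\theta,Rc_\theta]$ for $i\in\cD^{(s)}$, and in $[0,\epsilon_n]$ for $i\in\cS^{(s)}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:target}
Write $\theta(G)=\sum_{i\in G}\theta_i$. In the target layer,
\begin{enumerate}[(i)]
\item $\sum_{j\in\cS}A^*_{ij}\ge d$ for $i\in\cS$, and $\theta(\cI_k)\ge\rho\,\theta(\cS)$ for $k\in\cK_S$;
\item $\max_{i\in\cS}\theta_i\le R\min_{i\in\cS}\theta_i$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:mismatch}
Each $k\in\cK_S$ has a relatively sparse counterpart in at least $cm$ auxiliary layers, and $\zeta(i)\le\zeta$ for each $i\in\cS$.
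\end{assumption}

Here $c\in(0,1]$ and $\zeta\in[0,1]$ are constants, and $m=m_n$ is such that $cm$ and $\zeta m$ are integers. The degree $d=d_n\ge0$ may tend to zero. Disassortative layers are allowed, and the whole target may be extremely sparse. Let $\mathcal P(d)$ be the class of models satisfying Assumptions~\ref{a:layers}--\ref{a:mismatch}. Throughout, $n$ is large and $C\ge1$ denotes constants that depend only on $K,\rho,b,R,c_\theta,c,\zeta$.

\subsection{Theoretical guarantees for the list}

\begin{lemma}[Recovery of the words]\label{lem:words}
Under Assumption~\ref{a:layers}, with probability at least $1-C/n$, Step 1 finds every $\cD^{(s)}$ and its partition into communities. Under Assumption~\ref{a:mismatch}, the restriction $\pi|_\cS$ is admissible.
\end{lemma}

The next result is deterministic. For $\zeta<c/2$, set $T=2K/(c-2\zeta)^2$ and
\[
t_0=\begin{cases}2/(c-3\zeta),&\zeta<c/3,\\ 2\{(K+1)m+1\}/\zeta,&\zeta=c/3,\\ (K+1)^m,&c/3<\zeta<c/2.\end{cases}
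\]

\begin{theorem}[Size of the list]\label{thm:list}
Let $\zeta<c/2$, and let at most $n$ nodes carry arbitrary words. Any family $\cF$ of admissible labelings with pairwise Hamming distances at least $h_0\in(0,n]$ satisfies
\[
|\cF|\le\min\bigl\{2K^2(t_0+1)^2,\ 5Kn/h_0\bigr\}^{T}.
\]
If $\zeta<c/4$, all admissible labelings induce the same partition.
\end{theorem}

Below $c/3$ the bound depends on neither $n$ nor $m$. The reason is that a long list must contain many candidates, each of which disagrees with the others at a node of its own. Hamming geometry permits only boundedly many such candidates when $c-\zeta>2\zeta$.

Taking $h_0=1$ shows that every intermediate list in Step 2 has at most $(5Kn)^T$ members. Algorithm~\ref{alg} therefore runs in polynomial time, although our bound on the exponent grows as $\zeta$ approaches $c/2$.

\subsection{Weak and strong consistency}

For $1\le h\le n/(8K)$, define
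\[
\psi(h)=\begin{cases}1,&c/4\le\zeta<c/3,\\ \log\min\{m,n/h\},&\zeta=c/3,\\ \min\{m,\log(n/h)\},&c/3<\zeta<c/2.\end{cases}
\]

\begin{theorem}[Upper bounds]\label{thm:upper}
The following hold uniformly over $\mathcal P(d)$.
\begin{enumerate}[(i)]
\item If $\zeta<c/4$, then $\PP\{\ell(\widehat\pi,\pi)\ge1\}\le C/n$. Assumption~\ref{a:target} is not needed.
\item If $c/4\le\zeta<c/2$ and $h\le n/(8K)$ is a positive integer, then
\[
\PP\{\ell(\widehat\pi,\pi)\ge h\}\le\exp\{C\psi(h)-hd/C\}+C/n .
\]
Without Assumption~\ref{a:target}(ii), the choice $h_0=1$ gives the same bound with $\psi(1)$ in place of $\psi(h)$.
\end{enumerate}
\end{theorem}

The case $h=1$ concerns exact recovery. Taking $h$ to be a small multiple of $n$ gives weak consistency as soon as $nd\to\infty$. For example, $\log\log n$ expected edges in the whole of $\cS$ suffice, even if nearly every node of $\cS$ is mismatched in a constant fraction of the layers. The weak consistency theorem of \citet{shen2026} requires the average mismatch to vanish, though it places no bound on individual nodes.

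\subsection{Lower bounds}

To avoid rounding, let $n$ be a multiple of $2K$ in all lower bounds.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0\le d\le\epsilon_n^2\log n/K$, and let $\widehat\pi$ be any estimator.
\begin{enumerate}[(i)]
\item If $c/4\le\zeta<c/2$ and $h\le n/(8K)$ is a positive integer, then
\[
\sup_{\mathcal P(d)}\PP\{\ell(\widehat\pi,\pi)\ge h\}\ge\max\Bigl\{\frac14e^{-4hd},\ 1-\frac{C(1+hd)}{\psi(h)}\Bigr\}.
\]
\item If $\zeta\ge c/2$, then $\sup_{\mathcal P(d)}E\,\ell(\widehat\pi,\pi)\ge ne^{-2d}/(64K)$ and $\sup_{\mathcal P(d)}\PP\{\ell(\widehat\pi,\pi)\ge1\}\to1$.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that fewer than $h$ errors are attainable when $hd$ is a large multiple of $\psi(h)$, and unattainable when it is a small multiple. This gives Table~\ref{tab:phases}. In the models used for the lower bounds, only the target edges inside $\cS$ distinguish the hypotheses. A procedure that ignores these edges cannot be weakly consistent at $\zeta=c/4$.

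The hard instances contain layers whose alignment is decided by $h$ nodes. One may therefore ask how much is gained when the alignments are clear. Say that a model has \emph{margin} $h$ if, in every auxiliary layer and every extremely sparse target community, the matched nodes outnumber the others by at least $h$.

\begin{corollary}[Exact recovery with a margin]\label{cor:margin}
Let $c/4\le\zeta<c/2$, and restrict $\mathcal P(d)$ to models with margin $h$. Then the bounds of Theorems~\ref{thm:upper}(ii) and~\ref{thm:lower}(i) hold for the probability that exact recovery fails, with one majority vote added to Algorithm~\ref{alg}.
\end{corollary}

With a margin proportional to $n$, a diverging total number of edges thus raises the tolerable mismatch for exact recovery from $c/4$ to $c/2$.

We next specialize to the setting of \citet{shen2026}. There $m$ is fixed and the block matrices are positive definite. Each extremely sparse community has a core, and the size and degree parameters of the cores have a common order. The remaining nodes have $\theta_i\asymp(n\log n)^{-1/2}$.

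\begin{corollary}[Communities with cores]\label{cor:core}
Under Assumptions 1--4 of \citet{shen2026}, with $m$ fixed and $c_\theta$ as above, exact recovery is achievable if $\zeta<c/4$, and $O_\PP(\log n)$ errors are achievable if $\zeta<c/2$. If $K\ge3$ and $c/4\le\zeta<c/2$, there are two such models, each with a relatively sparse target community, such that every estimator fails to recover one of them exactly with probability at least $1/2-o(1)$.
\end{corollary}

The two models have average mismatch of constant order. The corollary therefore identifies $c/4$ as the limit when only the node-specific mismatch is restricted.

\section{Target layers of logarithmic degree}

When $c/3<\zeta<c/2$ and $m\gg\log n$, exact recovery is impossible throughout the extremely sparse regime. We now find where it becomes possible. Let the target be a stochastic blockmodel with edge probabilities $\alpha\log n/n$ within communities and $\beta\log n/n$ between them, where $\alpha>\beta>0$ are known. Its community sizes are within $n/\log n$ of $n/K$. The auxiliary layers satisfy Assumption~\ref{a:layers}, and Assumption~\ref{a:mismatch} is imposed on all target communities and nodes. Put
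\[
I=K^{-1}(\alpha-\beta)\log(\alpha/\beta).
\]

\begin{theorem}[Sharp threshold]\label{thm:kl}
If $\zeta<c/2$ and $I>1$, a polynomial-time estimator recovers $\pi$ exactly with probability $1-o(1)$, uniformly over these models. If $c/3<\zeta<c/2$, $m/\log n\to\infty$ and $I<1$, the worst-case probability of exact recovery tends to zero for every estimator.
\end{theorem}

The target alone permits exact recovery when $(\sqrt\alpha-\sqrt\beta)^2/K>1$, and not when this quantity is below one \citep{abbe2015}. Since $I>4(\sqrt\alpha-\sqrt\beta)^2/K$, the auxiliary layers reduce the required degree by a factor greater than four, even in the worst case.

The estimator labels a node from the target edges only when the evidence is strong enough to exclude all mistakes. It then fits a perceptron to the words of the labeled nodes and predicts the rest. The perceptron depends on boundedly many nodes \citep{novikoff1962}, and deleting other nodes does not change it. This is the stable compression property of \citet{bousquet2020}. It is therefore enough that a typical node be labeled, which is governed by the Kullback--Leibler divergence $I\log n$.

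\section*{Supplemental Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

We use two results of \citet{lei2015}. By their Theorem 5.2, if a graph on $N$ nodes has independent edges with probabilities at most $\Lambda'/N$, where $\Lambda'\ge c_0\log N$, then $\|A-EA\|\le C(r,c_0)\sqrt{\Lambda'}$ with probability at least $1-N^{-r}$. By their Theorem 3.1, polynomial-time spectral clustering makes $o(n)$ errors with probability $1-o(1)$ in a stochastic blockmodel whose communities have size of order $n$ and whose block matrix is $\log n/n$ times a fixed nonsingular matrix. The inequalities of Fano, Assouad and Bretagnolle--Huber can be found in \citet[Chapter 2]{tsybakov2009}.

\subsection{Proof of Lemma~\ref{lem:words}}

Fix a layer and omit its superscript. Let $B_D$ be the submatrix of $B$ indexed by $\cK_D$. Its rows sum to at least $b$, so nodes in $\cD$ have expected degree at least $\eta\Lambda/2$. Nodes in $\cS$ have expected degree $o(\Lambda)$. For large $c_\theta$, Chernoff bounds give $\widehat\cD=\cD$ with probability $1-O(n^{-2})$. It suffices to analyze the remaining steps with the true $\cD$.

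Fix $i,j\in\cD$ and put $V=\cD\setminus\{i,j\}$. Let $N=\diag(\|\theta_{\cI_k\cap V}\|)_{k\in\cK_D}$, so that $\rho\Lambda/2\le N_{kk}^2\le R^2\Lambda$. Let $U$ have the orthonormal columns $\theta_{\cI_k\cap V}/N_{kk}$, extended by zeros. Its rows have norm at most $\mu$. The matrix $A^*_{V,V}=UNB_DNU^\top$ has $|\cK_D|$ nonzero eigenvalues, each of magnitude at least $\eta\Lambda/2$.

With probability $1-O(n^{-4})$, we have $\|A_{V,V}-A^*_{V,V}\|=O(\sqrt\Lambda)$. On this event $\widehat U$ has $|\cK_D|$ columns, and the Davis--Kahan theorem gives an orthogonal $O$ with $\|\widehat U-UO\|_F=o(1)$. Shrinking a row projects it onto a ball that contains the corresponding row of $UO$. Hence $\|\widetilde U-UO\|_F=o(1)$.

The vector $a_i=A_{V,i}$ is independent of $\widetilde U$. If $\pi(i)=k$, then
\[
Ea_i=\theta_iUNB_De_k,\qquad \|Ea_i\|\ge b\Lambda\sqrt{\rho/(2n)}.
\]
Given $\widetilde U$, each coordinate of $\widetilde U^\top(a_i-Ea_i)$ is a sum of independent centered terms bounded by $\mu$, with total variance at most $R^2\Lambda/n$. For large $c_\theta$, Bernstein's inequality bounds the norm of this vector by $\eta_0\|Ea_i\|/10$ with probability $1-O(n^{-4})$. The unit vector along $\widetilde U^\top a_i$ is then within distance less than $\eta_0/4$ of the unit vector along $O^\top NB_De_k$. The same holds for $j$.

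For different $k$, the latter unit vectors are at distance at least
\[
\sqrt2\,\sigma_{\min}(NB_D)/\max_k\|NB_De_k\|\ge\eta_0.
\]
Thus $i$ and $j$ are linked exactly when they share a community. A union bound over pairs and layers proves the first claim.

For the second claim, let $u_k(s)=\kappa_s^{-1}(k)$ if this community is relatively sparse, and $u_k(s)=0$ otherwise. A node of $\cI_k$ that is matched in layer $s$ has $x_i(s)=u_k(s)$, so $\dist(x_i,u_k)\le\zeta$. For $k'\ne k$, the words $u_k$ and $u_{k'}$ differ wherever $u_k(s)\ne0$. Hence $\dist(u_k,u_{k'})\ge c$ and $\dist(x_i,u_{k'})\ge c-\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:list}}

Write $g=c-2\zeta>0$.

\begin{lemma}\label{lem:good}
Let $\cF$ be a nonempty family of admissible labelings, and let $0<\delta<1$. There are a subfamily $\cG$ with $|\cG|\ge(\delta/K)^T|\cF|$ and a labeling $f$ such that, at each node $i$, at most $\delta|\cG|$ members of $\cG$ differ from $f(i)$.
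\end{lemma}

\begin{proof}
Fix a witness $w(z)=(u_1,\dots,u_{K_S})$ for each $z$. It is a Euclidean vector with $\|w(z)\|^2\le K$. For a subfamily $\cG$, let $\Phi(\cG)\in[0,K]$ be the maximum of $E\|w(z)-Ew(z)\|^2$ over all distributions on $\cG$.

Start with $\cG=\cF$, and let $f$ be the plurality vote of $\cG$. Suppose that the conclusion fails at $i$. Then two labels $k\ne k'$ are assigned to $i$ by subfamilies $\cG_1,\cG_2$, each of size at least $\delta|\cG|/K$. The linear functional $w\mapsto\langle x_i,u_k-u_{k'}\rangle$ has norm $\sqrt2$. It is at least $g$ on $\cG_1$ and at most $-g$ on $\cG_2$. The means of the maximizing distributions on $\cG_1$ and $\cG_2$ are therefore at least $\sqrt2\,g$ apart. Their equal mixture shows that
\[
\Phi(\cG)\ge\tfrac12\{\Phi(\cG_1)+\Phi(\cG_2)\}+g^2/2 .
\]
Replace $\cG$ by the subfamily with smaller $\Phi$, and repeat. Each step lowers $\Phi$ by at least $g^2/2$, so there are at most $T$ steps.
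\end{proof}

\begin{lemma}\label{lem:star}
Suppose that words $y_1,\dots,y_t$ and fractional words $v_1,\dots,v_t$ satisfy $\dist(y_a,v_a)\ge c-\zeta$ for all $a$, and $\dist(y_a,v_{a'})\le\zeta$ for all $a\ne a'$. Then $t\le t_0$.
\end{lemma}

\begin{proof}
The $y_a$ are distinct, so $t\le(K+1)^m$. For the other two cases, we first show that
\begin{equation}\label{eq:neg}
\frac1t\sum_a\dist(y_a,v_a)\le\frac2{t^2}\sum_{a,a'}\dist(y_a,v_{a'}).
\end{equation}
Both sides are affine in each $v_a$, so we may assume that the $v_a$ are words. Let $\bar y,\bar v$ be the two empirical means and $\sigma_y^2,\sigma_v^2$ the total empirical variances. The right side equals $\|\bar y-\bar v\|^2+\sigma_y^2+\sigma_v^2$. The left side is at most $\frac12\|\bar y-\bar v\|^2+\sigma_y^2+\sigma_v^2$. This proves \eqref{eq:neg}.

Let $H_{aa'}=\dist(y_a,v_{a'})-\zeta$. The entries of $H$ lie in $[-1,1]$, those on the diagonal are at least $g$, and the others are nonpositive. By \eqref{eq:neg},
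\[
c-3\zeta\le\frac{\tr H}t-\zeta\le\frac2{t^2}\sum_{a,a'}H_{aa'}\le\frac2t .
\]
This settles the case $\zeta<c/3$.

If $\zeta=c/3$, the same display gives $\sum_{a,a'}H_{aa'}\ge0$. Hence $\|H\|_F^2\le\sum_{a,a'}|H_{aa'}|\le2\tr H$. Since $(\tr H)^2\le\rank(H)\|H\|_F^2$, we obtain $\zeta t\le\tr H\le2\rank(H)$. Finally, $H_{aa'}=1-\zeta-\langle y_a,v_{a'}\rangle$ has rank at most $(K+1)m+1$.
\end{proof}

To prove the theorem, we apply Lemma~\ref{lem:good} with two choices of $\delta$ and show each time that $|\cG|=1$. This yields $|\cF|\le(K/\delta)^T$.

First take $\delta=h_0/(5n)$. Two independent uniform members of $\cG$ have expected Hamming distance at most $2\delta n<h_0/2$. If $|\cG|\ge2$, they are distinct with probability at least $1/2$, so this expectation is at least $h_0/2$. Thus $|\cG|=1$.

Next take $t=\lfloor t_0\rfloor+1$ and $\delta=1/(2Kt^2)$, and suppose that $|\cG|\ge2$. At least half of the members $z$ differ from $f$. For each of them choose a node $i(z)$ where it does. There are a label $k$ and a subfamily $\cG'$ of size at least $|\cG|/(2K)$ on which $f(i(z))=k$. Draw $z_1,\dots,z_t$ independently and uniformly from $\cG'$. For $a\ne a'$,
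\[
\PP\{z_{a'}(i(z_a))\ne k\}\le2K\delta=t^{-2}.
\]
Some draw therefore has $z_{a'}(i(z_a))=k$ for all $a\ne a'$, while $z_a(i(z_a))\ne k$ for all $a$. Let $y_a=x_{i(z_a)}$, and let $v_a$ be the $k$th component of the witness of $z_a$. These contradict Lemma~\ref{lem:star}.

For the last assertion, the triangle inequality for words extends by averaging to the case where one point is a fractional word. Thus $z(i)=z(j)$ implies $\dist(x_i,x_j)\le2\zeta$, and $z(i)\ne z(j)$ implies $\dist(x_i,x_j)\ge c-2\zeta$. If $\zeta<c/4$, these ranges are disjoint and the words determine the partition. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:words}, at a cost of $C/n$ we may analyze Steps 2 and 3 with the true $\cS$ and the true words. Then $\mathcal L$ and $\mathcal N$ are deterministic. There is nothing to prove if $K_S\le1$, and part (i) follows from Theorem~\ref{thm:list}.

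For part (ii), we may assume that $hd\ge1$, because $\psi\ge1$. Theorem~\ref{thm:list} gives $\log|\mathcal N|\le C\psi(h)$ when $h_0=\varepsilon h$, and $\log|\mathcal N|\le C\psi(1)$ when $h_0=1$. By maximality, some $z^*\in\mathcal N$ differs from $\pi|_\cS$ on a set $W$ with $|W|<h_0$. If $z^*$ wins all its comparisons, then an unbeaten $\widehat z$ exists and satisfies $\ell(\widehat z,z^*)<h/2$. Hence $\ell(\widehat z,\pi|_\cS)<h$.

It remains to show that $z^*$ loses a given comparison with probability at most $Ce^{-hd/C}$. If a comparison occurs, then $h\le2|\cS|$. Below, Assumption~\ref{a:target}(ii) is used only to control $W$, which is empty when $h_0=1$.

\emph{Population profiles.} Define $e^*$ from $A^*$ as $e$ was defined from $A$. For $i\in\cS$,
\begin{equation}\label{eq:deg}
\eta\,\theta_i\theta(\cS)\le e^*(\{i\},\cS)\le\theta_i\theta(\cS).
\end{equation}
For $k\in\cK_S$, let $\nu_k$ be the probability measure on $\cS$ with $\nu_k(j)\propto\theta_jB_{k,\pi(j)}$. Let $B_S$ be the submatrix indexed by $\cK_S$, and put $M=\diag(\theta(\cI_k)/\theta(\cS))_{k\in\cK_S}$. The vector of masses that $\nu_k$ gives to the communities is $\gamma_kMB_Se_k$ for some $\gamma_k\ge1$. For $k\ne k'$, these vectors have $\ell_1$ distance at least
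\[
\|MB_S(\gamma_ke_k-\gamma_{k'}e_{k'})\|_2\ge\sqrt2\,\eta.
\]
Moreover, $\nu_k(W)\le R|W|/(\eta|\cS|)\le2R\varepsilon/\eta\le\eta/160$. Let $q_k=(\nu_k(G'))_{G'}$ be the vector of masses of the cells in the comparison. The cells refine the classes of $z^*$, so
\begin{equation}\label{eq:sep}
\|q_k-q_{k'}\|_1\ge\sqrt2\,\eta-4\eta/160\ge\eta\qquad(k\ne k').
\end{equation}

Let $G$ be a large cell on which $z^*=k$. Its population profile $p_G=(e^*(G,G')/e^*(G,\cS))_{G'}$ is the average of $q_{\pi(i)}$ over $i\in G$, with weights proportional to $e^*(\{i\},\cS)$. By \eqref{eq:deg}, the weight of $G\cap W$ is at most $R|W|/(\eta|G|)\le\eta/40$. Thus $\|p_G-q_k\|_1\le\eta/20$.

\emph{Sampling error.} Each $e(G,G')$ is a sum of independent variables in $[0,2]$. Its mean differs from $e^*(G,G')$ by at most $\sum_{i\in G}\theta_i^2$. We have $\theta(\cS)^2\ge|\cS|d\ge\rho hd\ge\rho$ and $\max_i\theta_i\to0$. By \eqref{eq:deg}, this difference is $o(e^*(G,\cS))$. Also, $e^*(G,\cS)\ge hd/(2K^2)$. Bernstein's inequality therefore gives
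\[
\sum_{G'}|e(G,G')-e^*(G,G')|\le\frac\eta{20}\,e^*(G,\cS)
\]
with probability at least $1-Ce^{-hd/C}$. On this event $\|\widehat p_G-p_G\|_1\le\eta/10$, and so $\|\widehat p_G-q_k\|_1\le3\eta/20$.

Apply this to $G_1$ and $G_2$. Their profiles are within $3\eta/10$ if $z^*$ places them together. By \eqref{eq:sep}, the profiles are at least $7\eta/10$ apart if $z^*$ separates them. In both cases $z^*$ wins. A union bound over $\mathcal N$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

\emph{Common construction.} Put $n_0=n/K$, $\Delta=cm$ and $r=\zeta m$. Divide the nodes into blocks $V_1,\dots,V_K$ of the even size $n_0$. Choose disjoint \emph{groups} $G_1,\dots,G_t\subset V_1$ of size $h$, with $th\le n_0/4$. For $\omega\subset[t]$, the target partition $\pi_\omega$ is obtained from the blocks by moving the groups indexed by $\omega$ into community 2. Write $\pi_a=\pi_{\{a\}}$. A nonidentity permutation creates at least $3n_0/4$ disagreements, so $\ell(\pi_\omega,\pi_{\omega'})=h|\omega\triangle\omega'|$.

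Every layer has block matrix $(I_K+1_K1_K^\top)/2$. Every relatively sparse node has degree parameter $c_\theta\sqrt{\log n/n}$. In all layers, $V_3,\dots,V_K$ are relatively sparse communities. The nodes of $V_1\cup V_2$ are treated as follows.
\begin{itemize}
\item In the target they are extremely sparse, with $\theta_i^2=d/n_0$.
\item In $m-\Delta$ \emph{silent} layers they have their target memberships and degree parameter zero.
\item In the other $\Delta$ layers they form two relatively sparse communities, denoted by the signs $+$ and $-$. The signs do not depend on $\omega$.
\end{itemize}

Each of the last $\Delta$ layers is of one of two types. In an \emph{anchor}, the ungrouped nodes have sign $+$ in $V_1$ and sign $-$ in $V_2$. Under every $\pi_\omega$, sign $+$ then has a majority in community 1 and sign $-$ in community 2, each by at least $n_0/2$. In a \emph{pivot}, the signs are constant on each group and sum to zero over each of $V_1$ and $V_2$. Under $\pi_a$, the sign of $G_a$ then has a majority by $h$ in community 2, and the opposite sign has a majority by $h$ in community 1. In both types these strict majorities determine the unique optimal alignment. Assumptions~\ref{a:layers} and~\ref{a:target} and the complementarity condition hold, and only $\zeta(i)\le\zeta$ remains to be arranged.

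The laws under different hypotheses differ only on target pairs inside $V_1\cup V_2$. A pair whose probability changes between $d/n_0$ and $d/(2n_0)$ contributes at most $d/n_0$ to the Kullback--Leibler divergence, by the $\chi^2$ bound. Hence
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_\omega\,\|\,\PP_{\omega'})\le2hd\,|\omega\triangle\omega'| .
\end{equation}

\emph{Design A: $2r<\Delta\le4r$.} Take $t=2$, with $2r$ anchors and $\Delta-2r\le2r$ pivots. On the anchors, each group has $r$ signs of each kind. On the pivots, $G_1$ is always $+$ and $G_2$ is always $-$. Fix a sign pattern $v$ on the pivots with at most $r$ signs of each kind. In each of $V_1$ and $V_2$, give $v$ to half of the ungrouped nodes and $-v$ to the rest.

Under $\pi_1$ and under $\pi_2$, the grouped nodes are matched in all pivots and mismatched in $r$ anchors. The ungrouped nodes are matched in all anchors and mismatched in at most $r$ pivots. Both models therefore belong to $\mathcal P(d)$. The events $\{\ell(\widehat\pi,\pi_a)<h\}$ are disjoint. The Bretagnolle--Huber inequality and \eqref{eq:KL} give the bound $e^{-4hd}/4$.

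\emph{Design B: $2r<\Delta\le3r$.} Let $t$ be even and $J=\lceil(\Delta-r)/2\rceil\le r$. Take $2J$ pivots and $\Delta-2J\le r$ anchors. On the anchors all groups have sign $+$. On the pivots, half of the ungrouped nodes of each of $V_1$ and $V_2$ are always $+$, and the rest are always $-$. Group $G_a$ has the pivot pattern $(\sigma_a,-\sigma_a)$. Here $\sigma_1,\dots,\sigma_t$ are the rows of a $t\times J$ sign array whose columns sum to zero and in which any two rows agree in at most $r/2$ places.

Under $\pi_a$, the group $G_a$ is mismatched only in the anchors. An ungrouped node is mismatched in exactly $J$ pivots. Another group $G_{a'}$ is mismatched in the pivots where it agrees with $G_a$, and there are at most $r$ of these. Thus all $t$ models belong to $\mathcal P(d)$.

To find the array, draw its columns independently and uniformly among the balanced sign vectors. Two rows agree in a given column with probability at most $1/2-1/(2t)$. By Hoeffding's inequality, the array fails with probability at most
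\[
t^2\exp\{-(r-J+J/t)^2/(2J)\}.
\]
If $\zeta=c/3$, then $J=r$, and for large $m$ this is below one for all $t\le r^{1/3}$. If $\zeta>c/3$, then $r-J\ge(3\zeta-c)m/4$ for large $m$, and it is below one for all $t\le\exp\{(3\zeta-c)^2m/70\}$.

Take the largest even $t$ that satisfies this restriction and $th\le n_0/4$. Then $\log t\ge\psi(h)/C$. Fano's inequality and \eqref{eq:KL} give the lower bound $1-(4hd+\log2)/\log t$. If $\zeta<c/3$ or $m$ is below a constant, then $\psi(h)$ is bounded and the second bound in (i) is trivial. This proves (i).

\emph{Design C: $\Delta\le2r$.} Take $h=1$ and $t=\lfloor n_0/4\rfloor$, and let all $\Delta$ layers be anchors. Give each grouped node at most $r$ signs of each kind. Then every $\pi_\omega$ gives a model in $\mathcal P(d)$. Let $\widehat\omega$ minimize $\ell(\widehat\pi,\pi_\omega)$, so that $|\widehat\omega\triangle\omega|\le2\ell(\widehat\pi,\pi_\omega)$. Assouad's lemma and \eqref{eq:KL} give
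\[
\max_\omega E_\omega\,\ell(\widehat\pi,\pi_\omega)\ge te^{-2d}/8\ge ne^{-2d}/(64K).
\]
Fano's inequality for $\pi_1,\dots,\pi_t$ bounds the failure probability below by $1-(4d+\log2)/\log t$. This tends to one because $d=o(\log n)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:margin} and~\ref{cor:core}}

Designs A and B have margin $h$, which gives the lower bounds in Corollary~\ref{cor:margin}. For the upper bound, suppose that Step 1 succeeds and that $\ell(\widehat z,\pi|_\cS)<h$. After relabeling, each estimated class differs from $\cI_k$ in fewer than $h$ nodes. In layer $s$, the symbol $u_k(s)$ from the proof of Lemma~\ref{lem:words} has a majority by at least $h$ in $\cI_k$. It therefore has a strict majority in the estimated class, and majority voting returns every $u_k$. Since $\zeta<c-\zeta$, assigning each node of $\cS$ to the nearest $u_k$ recovers its community. \qed

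The assumptions in Corollary~\ref{cor:core} imply Assumptions~\ref{a:layers} and~\ref{a:target}(i) for suitable constants. They give $\theta_i\gtrsim(n\log n)^{-1/2}$ on $\cS$, so \eqref{eq:deg} allows $d\asymp1/\log n$. As $m$ is fixed, $\psi(1)$ is bounded. Both positive claims follow from Theorem~\ref{thm:upper} with $h_0=1$, taking $h$ to be a large multiple of $\log n$ for the second.

For the negative claim, use Design A with $h=1$. In the target and the silent layers, give $V_1\cup V_2$ degree parameters with the required cores, the same under both hypotheses. Place the two grouped nodes outside the cores. Each of these at most $m+1$ layers contributes
\[
O\bigl(n\cdot(n\log n)^{-1/2}\cdot\epsilon_n\sqrt{\log n/n}\bigr)=o(1)
\]
to the Kullback--Leibler divergence. The total variation distance between the two laws thus tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:kl}}

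\emph{Confident labels.} Choose $\delta\in(0,1)$ with $(1-\delta)I>1+\delta$. We split the graph in the manner of \citet{abbe2015}, placing each node pair in a first part independently with probability $\delta$. The edges in this part form a blockmodel with parameters $\delta\alpha,\delta\beta$. With probability $1-o(1)$, spectral clustering of this graph gives $\widetilde z$ with $o(n)$ errors relative to some relabeling $y$ of $\pi$. With probability $1-o(1)$, each node also has $(1-\delta+o(1))n/K$ remaining pairs to each community. Condition on the first part, and assume that both events hold.

Let $N_{ik}$ count the remaining edges from $i$ to $\widetilde z^{-1}(k)$. For fixed $i$, these are independent sums of independent Bernoulli variables. Uniformly in $i$, the mean of $N_{ik}$ is $\{(1-\delta)\alpha/K+o(1)\}\log n$ if $k=y(i)$, and is the same with $\beta$ in place of $\alpha$ otherwise. Put $\lambda=\log(\alpha/\beta)$. Give node $i$ the \emph{confident label} $k$ if
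\[
\lambda(N_{ik}-N_{ik'})>(1+\delta)\log n\quad\text{for all }k'\ne k .
\]
For $k\ne y(i)$, the Poisson bound on the moment generating function gives
\[
Ee^{\lambda(N_{ik}-N_{i,y(i)})}\le\exp\Bigl[\Bigl\{\frac{1-\delta}K\Bigl(\beta\bigl(\tfrac\alpha\beta-1\bigr)+\alpha\bigl(\tfrac\beta\alpha-1\bigr)\Bigr)+o(1)\Bigr\}\log n\Bigr]=n^{o(1)}.
\]
By Markov's inequality and a union bound, some confident label is wrong with probability at most $n^{-\delta+o(1)}$. On the other hand, $\lambda(N_{i,y(i)}-N_{ik})$ has mean $\{(1-\delta)I+o(1)\}\log n$ and variance $O(\log n)$. Each fixed node therefore receives its correct confident label with probability $1-o(1)$, uniformly.

\emph{Completion.} By Lemma~\ref{lem:words}, we may use the true words. Given a set of labeled nodes, start from $w_1=\dots=w_K=0$. Find the lexicographically first pair $(i,k)$ with $i$ labeled, $k\ne y(i)$ and $\langle x_i,w_{y(i)}-w_k\rangle\le0$. Add $x_i$ to $w_{y(i)}$ and subtract it from $w_k$. Repeat until no such pair remains or $\lfloor T\rfloor$ updates have been made. The estimator runs this procedure on the confident labels and returns $\widehat\pi(i)=\arg\max_k\langle x_i,w_k\rangle$ for all $i$.

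Consider the hypothetical run in which all $n$ nodes carry their labels $y$. The proof of Lemma~\ref{lem:words} provides a witness $(u_k)$ for $y$. Each update increases $\sum_k\langle u_k,w_k\rangle$ by at least $g=c-2\zeta$, and it increases $\sum_k\|w_k\|^2$ by at most $2$. After $j$ updates, $jg\le\sqrt{2Kj}$, so $j\le T$. This run therefore ends with every node correctly classified.

The nodes at which it updates lie in a deterministic set of size at most $K!\,T$, allowing for all relabelings. With probability $1-o(1)$, all these nodes are confident and no confident label is wrong. On this event the actual run selects the same pair as the hypothetical run at every step. It thus returns $y$.

\emph{Lower bound.} Use the auxiliary layers of Design B with $h=1$ and $t\asymp n$, which is possible because $m/\log n\to\infty$. Let $\PP_a$ be the law in which the target is the stochastic blockmodel with partition $\pi_a$. Let $\PP_0$ be the reference law with partition $\pi_\emptyset$. The auxiliary layers have the same distribution under all these laws.

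Under $\PP_a$, the log-likelihood ratio $Z_a=\log(d\PP_a/d\PP_0)$ is a sum of independent terms over the pairs between the moved node and the rest of $V_1\cup V_2$. Its mean is $(I+o(1))\log n$ and its variance is $O(\log n)$. Choose $\gamma\in(I,1)$. The events $F_a=\{\ell(\widehat\pi,\pi_a)=0\}$ are disjoint, so
\[
\frac1t\sum_{a=1}^t\PP_a(F_a)\le\max_a\PP_a(Z_a>\gamma\log n)+\frac{n^\gamma}t\sum_{a=1}^t\PP_0(F_a)\le o(1)+\frac{n^\gamma}t\to0 .
\]
This completes the proof. \qed

\end{document}
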